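# Nonparametric Estimation of the Moving Constraint in Reflected Fractional SDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fractional SDE is reflected in an unknown moving interval. We prove that a single path reveals exactly when it touches the walls. We then find the minimax risk for the estimation of a wall as the noise vanishes: with its exact constant from continuous observations and, for Hurst indices $H\geqslant 1/3$, up to logarithms from discrete ones.

**Contents.** 1. Introduction. 2. Preliminaries. 3. Identification of the contact times. 4. Convergence of the wall estimator. 5. Convergence from discrete observations.

## 1. Introduction

Let $T,\varepsilon>0$, and let $(X_\varepsilon,Y_\varepsilon)$ solve on $[0,T]$ the problem

$$
\begin{cases}
X_\varepsilon(t)=\displaystyle\int_0^t b(X_\varepsilon(s))ds+\varepsilon B(t)+Y_\varepsilon(t),\\[2mm]
-\dot Y_\varepsilon(t)\in\mathcal N_{C(t)}(X_\varepsilon(t))\quad |DY_\varepsilon|\text{-a.e.},\qquad Y_\varepsilon(0)=x_0\in C(0).
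\end{cases}\tag{1}
$$

Here $b$ is Lipschitz, $B$ is a fractional Brownian motion of Hurst index $H\in\,]0,1[$, and $C(t)=[\mathbf l(t),\mathbf u(t)]$ for two continuous *walls* $\mathbf l<\mathbf u$. The normal cone inclusion means that $X_\varepsilon$ stays in $C$, and that the continuous process $Y_\varepsilon$ can increase only on the lower wall and decrease only on the upper one. The solution for $\varepsilon=0$ is written $(x,y)$, and $\tau:=x-x_0$ is the trend.

For $H>1/2$, Marie [14] constructs a kernel estimator of $\tau$ with quadratic risk $O(\varepsilon^{2/(2-H)})$. That estimator does not use $C$, so the constraint may be unknown. But the trend does not say whether it is moved by the drift or pushed by a wall. This raises a question: *can the walls be seen on one path of $X_\varepsilon$, and how precisely?*

The answer has three parts. First, at any fixed noise level, the contact times can be read exactly on the path as soon as the walls are $\alpha$-Hölder for some $\alpha>H$ (Theorem 3.3). For $H=1/2$, this is impossible when $\alpha<H$ (Proposition 3.4).

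Next, suppose that the trend is pressed against the lower wall with a force at least $\lambda$, and that this wall lies in a Hölder ball of order $\beta>1$ and radius $L$. The minimax risk for the uniform norm is then equivalent to

$$
\kappa_\beta L\left(\frac{\varepsilon^2\log(1/\varepsilon)}{(1-H)\theta_H\lambda^2}\right)^{\beta/(2-2H)},
$$

with $\kappa_\beta$ and $\theta_H$ defined in (5). The pointwise minimax rate is $\varepsilon^{\beta/(1-H)}$ (Theorem 4.3). On such a stretch $\tau=\mathbf l-x_0$, so these are also the rates for the trend. They are faster than any given power of $\varepsilon$ if $\beta$ is large enough.

Finally, if the path is sampled with step $\Delta$, a power of $\varepsilon$, the rate becomes

$$
\Delta^\beta+(\varepsilon\Delta^H)^{\beta/(H+\beta(1-H))}+\varepsilon^{\beta/(1-H)}
$$

up to logarithms (Theorem 5.2). It is attained for every $H$. We prove that it is optimal for $H\geqslant1/3$, which covers the range of [14].

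Earlier statistical work on fractional SDE addresses other targets. Mishra and Prakasa Rao [16] estimate the trend without reflection, and Lee and Song [11] estimate a drift parameter with a known barrier. The closest problem is that of Cholaquidis et al. [6], who estimate a fixed domain from a long path of reflected Brownian motion. Frontier estimation with independent one-sided errors is studied by Hall and Van Keilegom [8] and Jirak et al. [9], whose estimator we borrow in Section 5. Exact constants for the uniform risk, and their link with optimal recovery, go back to Korostelev [10] and Donoho [7]. On the probabilistic side, Abramson and Evans [1] proved that Brownian motion meets its Lipschitz minorant on a discrete set. Proposition 3.1 extends this to every $H$ by an argument that needs no Markov property. See Mönch [18] for the local shape of $B$ at its maximum when $H<1/2$. We know of no previous result on the estimation of $C$ in Problem (1).

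Section 2 collects the tools. The three parts of the answer are proved in Sections 3, 4 and 5.

**Notations and conventions:**

1. $f(s,t):=f(t)-f(s)$. The uniform norm on $J$ is $\|\cdot\|_{\infty,J}$, and $\|\cdot\|_\infty:=\|\cdot\|_{\infty,[0,T]}$.
2. For $\beta>1$, $m:=\lceil\beta\rceil-1$ and $[f]_\beta:=\sup_{s\neq t}|f^{(m)}(s,t)|/|t-s|^{\beta-m}$.
3. $\Lambda:=\log(1/\varepsilon)$, $\delta:=\varepsilon^{1/(1-H)}$ and $R:=\delta\Lambda^{2/(1-H)}$.
4. The letter $\mathfrak c$ denotes positive constants that do not depend on $\varepsilon$. We write $a\lessapprox a'$ if there is a constant $c$ such that $a\leqslant\Lambda^ca'$ for small $\varepsilon$.
5. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(\varepsilon^q)$ for every $q$.

## 2. Preliminaries

The Skorokhod map on $C$ is Lipschitz for the uniform norm (see [14], Section 2, and [5]). So Problem (1) has a unique solution for every continuous noise path, and this solution is non-anticipative. Gronwall's lemma, as in [14], Lemma 3.1, gives

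$$
\|X_\varepsilon-x\|_\infty\leqslant 2e^{2T\|b\|_{\rm Lip}}\varepsilon\|B\|_\infty.\tag{2}
$$

We extend $B$ to $\mathbb R$ by the representation of [12],

$$
B(t)=c_H\int_{\mathbb R}\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)dW(s).
$$

Replacing $dW(s)$ by $u(s)ds$ defines an isometry $u\mapsto\mathcal Ku$ from $L^2(\mathbb R)$ onto the Cameron–Martin space $\mathcal H$, whose elements we regard modulo constants. Its norm is translation invariant, and $\|f(\cdot/r)\|_{\mathcal H}=r^{-H}\|f\|_{\mathcal H}$.

Every $f\in C_c^\infty(\mathbb R)$ belongs to $\mathcal H$, and $\mathcal K^{-1}f$ is a multiple of its left-sided fractional derivative of order $H+1/2$ (see [20]). In particular, $\mathcal K^{-1}f$ vanishes to the left of the support of $f$. Plancherel's formula and the inequality $|r\xi|^{2H+1}\leqslant1+|r\xi|^4$ give

$$
\|f\|_{\mathcal H}^2\leqslant\mathfrak c\,r^{-2H-1}\big(\|f\|_{L^2}^2+r^4\|f''\|_{L^2}^2\big)\ ;\ \forall r>0.\tag{3}
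$$

We use the standard theorems of Borell, Schilder and Cameron–Martin (see [4]). As in Aurzada and Dereich [3], the last of these and Hölder's inequality give, for any Borel set $A$ of paths modulo constants,

$$
\mathbb P(B+f\in A)\leqslant\exp\left(\frac{\|f\|_{\mathcal H}^2}{2(q-1)}\right)\mathbb P(B\in A)^{1/q}\ ;\ \forall q>1.\tag{4}
$$

The first lemma says that the remote past only contributes a small slope.

**Lemma 2.1.** *For every $D>0$ one can write $B=N_D+F_D$, where $N_D(t)$ depends only on the increments of $W$ on $[t-D,t]$, and $F_D$ is smooth. For fixed $a>0$, uniformly in $D\in[\varepsilon^a,1]$, we have $\|F_D'\|_\infty\leqslant\Lambda D^{H-1}$ w.o.p.*

*Proof.* Take a smooth function $\varrho$ equal to $1$ on $]-\infty,1/2]$ and to $0$ on $[1,\infty[$, and put

$$
N_D(t):=c_H\int_{\mathbb R}(t-s)_+^{H-1/2}\varrho((t-s)/D)dW(s).
$$

The kernel $k_D(v):=c_Hv_+^{H-1/2}(1-\varrho(v/D))$ is smooth, and its derivatives of positive order are square integrable. So $F_D'=\int k_D'(\cdot-s)dW(s)$ is a smooth stationary Gaussian process with the law of $D^{H-1}F_1'(\cdot/D)$. By Borell's inequality on intervals of length $D$, the bound fails with probability at most $\mathfrak c(1+T/D)e^{-\Lambda^2/\mathfrak c}$. ∎

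Since $\varepsilon\Lambda R^{H-1}=1/\Lambda$, the following event holds w.o.p.:

$$
\Omega_\varepsilon:=\{\|B\|_\infty\leqslant\Lambda\ \text{ and }\ \varepsilon\|F_R'\|_\infty\leqslant1/\Lambda\}.
$$

The next result is due to Aurzada [2], Theorem 1, and refines Molchan [17].

**Theorem 2.2.** *There is $c>0$ such that, for all large $S$,*

$$
S^{H-1}(\log S)^{-c}\leqslant\mathbb P\Big(\sup_{[0,S]}B\leqslant1\Big)\leqslant S^{H-1}(\log S)^c.
$$

**Corollary 2.3.** *Fix $a>0$. Uniformly in $\varepsilon^a\leqslant r,D\leqslant1$,*

$$
\mathbb P\big(\forall v\in[0,D],\ B(v)\leqslant2\Lambda r^H+2\Lambda D^{H-1}v\big)\lessapprox(r/D)^{1-H}.
$$

*If $r\leqslant D$, then also $\mathbb P(\sup_{[0,D]}B\leqslant r^H)\gtrapprox(r/D)^{1-H}$. The powers of $\Lambda$ depend only on $H$.*

*Proof.* The second claim follows by scaling. For the first, let $D':=D\Lambda^{-2/(1-H)}$, and take $f_0\in C_c^\infty(\mathbb R)$ with $f_0(v)=v$ on $[0,1]$. The function $f:=2\Lambda D^{H-1}D'f_0(\cdot/D')$ equals $2\Lambda D^{H-1}v$ on $[0,D']$, and $\|f\|_{\mathcal H}=O(1/\Lambda)$. By (4) with $q=1+1/\Lambda$, the probability is at most

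$$
2\,\mathbb P\Big(\sup_{[0,D']}B\leqslant2\Lambda r^H\Big)^{1/q}\leqslant2\big(\Lambda^c(r/D)^{1-H}\big)^{1/q}.
$$

Since $r/D\geqslant\varepsilon^a$, removing the exponent $1/q$ costs at most a factor $e^a$. ∎

## 3. Identification of the contact times

In this section, $\varepsilon>0$ and $\alpha\in\,]H,1]$ are fixed. For a continuous function $f$ and $M>0$, consider the closed set

$$
\mathcal T_M(f):=\{t\in[0,T]:\forall s\in[0,T],\ f(s)\geqslant f(t)-M|s-t|^\alpha\}.
$$

It contains every time at which an $\alpha$-Hölder curve of constant $M$ lying below $f$ touches $f$. We first show that a free path has only isolated contacts with such a curve, even if the curve is chosen after seeing the path.

**Proposition 3.1.** *Almost surely, for every $M>0$, the set $\mathcal T_M(B)$ has no accumulation point in $]0,T[$.*

*Proof.* It suffices to fix $M$ and $a\in\,]0,T/4[$, and to show that $\mathcal T_M(B)\cap[2a,T-2a]$ is almost surely finite. Let $r\leqslant1\wedge(a/5)$ and $\eta:=10Mr^\alpha$. For $f$ continuous on $[-a,a]$, let $m_0(f)$, $m_1(f)$ and $m_2(f)$ be its minima on $[-a,a]$, $[0,r]$ and $[2r,5r]$. Define

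$$
A_r:=\{f:m_1(f)\vee m_2(f)\leqslant m_0(f)+\eta\},\qquad S_r:=\{f:\text{all minimizers of }f\text{ lie in }[-r,2r]\}.
$$

- *Location of the minimum.* For integers $0\leqslant k\leqslant a/(8r)$, the intervals $4kr+[-r,2r]$ are disjoint, and each of them lies in all the windows $4k'r+[-a,a]$. So the events $\{B(4kr+\cdot)\in S_r\}$ are disjoint. By stationarity of the increments, $\mathbb P(B\in S_r)\leqslant8r/a$.

- *Cost of a near tie.* Take a smooth $\psi:\mathbb R\to[0,1]$, supported in $]-1,2[$ and equal to $1$ on $[0,1]$. Put $\psi_j:=3j\eta\psi(\cdot/r)$. If $f\in A_r$ and $j\geqslant1$, then $f-\psi_j\in S_r$ and
$$
|(m_2-m_1)(f-\psi_j)-3j\eta|\leqslant\eta.
$$
Hence the sets $A_r-\psi_j$ are disjoint subsets of $S_r$. For some $j\leqslant\lceil r^{H-\alpha}\rceil$, we therefore have
$$
\mathbb P(B+\psi_j\in A_r)\leqslant8r^{1+\alpha-H}/a\quad\text{and}\quad\|\psi_j\|_{\mathcal H}\leqslant60M\|\psi\|_{\mathcal H}.
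$$

- *Adding a cusp.* A dyadic partition of unity writes $|s|^\alpha$ on $[-a,a]$ as $\sum_{k\geqslant k_0}2^{-k\alpha}f_0(2^ks)$, with $f_0\in C_c^\infty(\mathbb R)$. The series converges in $\mathcal H$ because $\alpha>H$. By (4) with $q$ close to $1$, there are $\gamma>0$ and $\mathfrak c$, independent of $r$, such that
$$
\mathbb P(B+M|\cdot|^\alpha\in A_r)\leqslant\mathfrak c\,r^{1+\gamma}.
$$

Now suppose that $t,t'\in\mathcal T_M(B)\cap[2a,T-2a]$ satisfy $2r\leqslant t'-t\leqslant4r$. Let $k:=\lfloor t/r\rfloor$ and $f:=B(kr+\cdot)+M|\cdot|^\alpha$. Take $v=t-kr\in[0,r]$ or $v=t'-kr\in[2r,5r]$. The inequality $|s-v|^\alpha\leqslant|s|^\alpha+v^\alpha$ gives

$$
f(s)\geqslant f(v)-2Mv^\alpha\geqslant f(v)-\eta\ ;\ \forall s\in[-a,a].
$$

So $f\in A_r$. Summing over $k$, such a pair $t,t'$ exists with probability $O(r^\gamma)$. The Borel–Cantelli lemma along $r=2^{-n}$ shows that the mutual distances in $\mathcal T_M(B)\cap[2a,T-2a]$ are bounded below. ∎

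The next lemma prevents confusion between the two walls.

**Lemma 3.2.** *Almost surely, for every $M>0$ and every small enough $r\in\{2^{-j}:j\in\mathbb N\}$, each interval $[kr,(k+1)r]\subset[0,T]$, $k\in\mathbb N$, contains $s<s'$ with $B(s,s')<-Mr^\alpha$.*

*Proof.* Let $n:=\lceil r^{-\gamma}\rceil$, where $0<\gamma H<\alpha-H$. Cut the interval into $n$ equal parts, and let $\xi_1,\dots,\xi_n$ be the normalized increments of $B$. The variable

$$
V:=\frac1n\sum_{i=1}^n\xi_i^-=\max_{S\subset\{1,\dots,n\}}\Big(-\frac1n\sum_{i\in S}\xi_i\Big)
$$

has mean $(2\pi)^{-1/2}>1/4$. It is a maximum of centered Gaussian variables whose variances are at most

$$
n^{-2}\sum_{i,j}|\mathbb E(\xi_i\xi_j)|\leqslant\mathfrak c\,n^{-(1\wedge(2-2H))}.
$$

By Gaussian concentration, $\mathbb P(V\leqslant1/4)$ decays faster than any power of $r$. If the conclusion fails on the interval, then $V\leqslant Mn^Hr^{\alpha-H}$, which tends to $0$. A union bound and the Borel–Cantelli lemma finish the proof. ∎

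The set of contact times with the lower wall, and its estimator, are

$$
\mathcal Z:=\{t\in\,]0,T[\,:X_\varepsilon(t)=\mathbf l(t)\},
$$

$$
\widehat{\mathcal Z}:=\{t\in\,]0,T[\,:t\text{ is an accumulation point of }\mathcal T_M(X_\varepsilon)\text{ for some }M\}.
$$

**Theorem 3.3.** *If $\mathbf l$ and $\mathbf u$ are $\alpha$-Hölder then, almost surely, $\mathcal Z$ has no isolated point and $\widehat{\mathcal Z}=\mathcal Z$.*

*Proof.* Suppose that $t$ is isolated in $\mathcal Z$. There are rationals $s_0<t<s_1$ such that $\mathbf l<X_\varepsilon<\mathbf u$ on $[s_0,s_1]\setminus\{t\}$. Then $Y_\varepsilon$ is constant on $[s_0,s_1]$, so $X_\varepsilon$ agrees there with the solution $\xi$ of the unconstrained equation started from $X_\varepsilon(s_0)$. Thus the event

$$
E:=\Big\{X_\varepsilon(s_0)>\mathbf l(s_0)\ \text{ and }\ \min_{[s_0,s_1]}(\xi-\mathbf l)=0\Big\}
$$

occurs. We show that $\mathbb P(E)=0$ for fixed $s_0,s_1$.

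Take $f\in C_c^\infty(\mathbb R)$ vanishing on $]-\infty,s_0]$, with $f'>0$ on $]s_0,s_1]$, and replace $B$ by $B+zf$. This does not change $X_\varepsilon(s_0)$. For $z'>z$, the difference $d$ of the two unconstrained solutions satisfies $d(s_0)=0$ and $d'=ad+\varepsilon(z'-z)f'$, with $a$ a bounded function. So $d>0$ on $]s_0,s_1]$, and $E$ occurs for at most one $z$. Fubini's theorem and the Cameron–Martin theorem give $\mathbb P(E)=0$.

Therefore $\mathcal Z$ has no isolated point. Since $\mathcal Z\subset\mathcal T_M(X_\varepsilon)$ for large $M$, we get $\mathcal Z\subset\widehat{\mathcal Z}$. Conversely, let $t\in\,]0,T[$ be an accumulation point of $\mathcal T_M(X_\varepsilon)$. Two cases must be excluded.

- Suppose that $\mathbf l(t)<X_\varepsilon(t)<\mathbf u(t)$. Then $X_\varepsilon-\varepsilon B$ is Lipschitz near $t$. As $B$ is bounded, the points of $\mathcal T_M(X_\varepsilon)$ close to $t$ belong to a common set $\mathcal T_{M'}(B)$. This contradicts Proposition 3.1.

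- Suppose that $X_\varepsilon(t)=\mathbf u(t)$. Since $t\in\mathcal T_M(X_\varepsilon)$ and $X_\varepsilon\leqslant\mathbf u$, we have $|X_\varepsilon(t,s)|\leqslant M'|s-t|^\alpha$ for all $s$. Moreover, $Y_\varepsilon$ is nonincreasing near $t$. For small $r$ and $t\leqslant s<s'\leqslant t+2r$, it follows that
$$
\varepsilon B(s,s')\geqslant X_\varepsilon(s,s')-\int_s^{s'}b(X_\varepsilon(v))dv\geqslant-M''r^\alpha.
$$
This contradicts Lemma 3.2. ∎

The same rule applied to $-X_\varepsilon$ finds the contacts with the upper wall. For Lipschitz walls, as in [14], one takes $\alpha=1$, and the rule requires no knowledge of $b$, $C$, $\varepsilon$ or $H$.

Some regularity of the walls is necessary, as the Brownian Burke theorem shows.

**Proposition 3.4.** *Let $H=1/2$, $\varepsilon=1$, $x_0=0$ and $\alpha'<1/2$. There is no Borel set $A$ of paths such that $\{X_1\in A\}=\{\mathcal Z\neq\emptyset\}$ almost surely for all constant drifts and all $\alpha'$-Hölder walls.*

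*Proof.* Suppose that $A$ exists. Taking $b=0$ and $C=[-n,n]$, and letting $n\to\infty$, shows that $A$ has Wiener measure zero.

Let $B'$ be a Brownian motion and $e$ a standard exponential variable, with $B,B',e$ independent. Let $Q$ be the Skorokhod reflection at $0$ of $e+B(t)-B'(t)-t$. The Burke theorem of Harrison and Williams (see O'Connell and Yor [19]) states that $X:=B'-e+Q$ is a standard Brownian motion.

But $X$ is also $B(t)-t$ reflected above the wall $\mathbf l:=B'-e$, which it touches in $]0,T[$ with positive probability. Condition on $\mathbf l$, take $b=-1$ and $\mathbf u=B'+n$, and let $n\to\infty$. This gives $\mathbb P(X\in A)>0$, a contradiction. ∎

## 4. Convergence of the wall estimator

Fix $\beta>1$, $K,L,\lambda>0$, times $0\leqslant t_0<t_1\leqslant T$, and a compact interval $I\subset\,]t_0,t_1[$ of positive length. Let $\Sigma$ be the set of models $(b,\mathbf l,\mathbf u,x_0)$ that satisfy the next assumption. All estimates below are uniform on $\Sigma$.

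**Assumption 4.1.** *We have $\|b\|_{\rm Lip}\leqslant K$, $\|\mathbf l\|_\infty\leqslant K$ and $[\mathbf l]_\beta\leqslant L$, and $\mathbf u$ is Lipschitz. On $[t_0,t_1]$, $x=\mathbf l$ and the reaction $y'=\mathbf l'-b(\mathbf l)$ is at least $\lambda$.*

Define

$$
\begin{aligned}
\kappa_\beta&:=\max\{\|\varphi\|_{\infty,\mathbb R}:\varphi\in C^m(\mathbb R),\ \operatorname{supp}\varphi\subset[0,1],\ [\varphi]_\beta\leqslant1\},\\
\theta_H&:=\inf\{\tfrac12\|f\|_{\mathcal H}^2:f(0,v)\geqslant v\text{ for all }v\in[0,1]\},\\
g_\varepsilon&:=\left(\frac{\varepsilon^2\Lambda}{(1-H)\theta_H\lambda^2}\right)^{1/(2-2H)}.
\end{aligned}\tag{5}
$$

The maximum exists by Ascoli's theorem, and $\varphi$ denotes a maximizer from now on. The constant $\theta_H\in[1/2,\infty[$ is the decay rate of the busy periods of fractional Brownian storage, studied by Norros [21] and Mandjes et al. [13]. Note that $\delta\ll g_\varepsilon\ll R$.

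For $t\in I$, let $t^-:=\sup(\mathcal Z\cap[0,t])$ and $t^+:=\inf(\mathcal Z\cap[t,T])$, with the values $0$ and $T$ for empty sets. The length of the excursion straddling $t$ is $G(t):=t^+-t^-$.

Suppose that $t_0\leqslant s<t\leqslant t_1$ and that $]s,t[$ does not meet $\mathcal Z$. Then $Y_\varepsilon(s,t)\leqslant0$. By (2), on $\Omega_\varepsilon$,

$$
0\leqslant(X_\varepsilon-\mathbf l)(t)\leqslant(X_\varepsilon-\mathbf l)(s)+\varepsilon B(s,t)-\lambda_\varepsilon(t-s),\qquad\lambda_\varepsilon:=\lambda-\mathfrak c\,\varepsilon\Lambda.\tag{6}
$$

In particular, $t-s=O(\varepsilon\Lambda)$. So, on $\Omega_\varepsilon$ and for small $\varepsilon$, both $t^-$ and $t^+$ belong to $\mathcal Z\cap\,]t_0,t_1[$ for every $t\in I$.

**Lemma 4.2.** *We have $\|G\|_{\infty,I}\leqslant R$ w.o.p. Moreover, for every $q\geqslant1$,*

$$
\sup_{t\in I}\mathbb E(G(t)^q)\leqslant\mathfrak c\,\delta^q\quad\text{and}\quad\mathbb E(\|G\|_{\infty,I}^q)\leqslant(1+o(1))g_\varepsilon^q.
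$$

*Proof.* Since $G\leqslant T$, the complement of $\Omega_\varepsilon$ can be ignored. Call $s$ a *$g$-start* if $\varepsilon B(s,s+v)\geqslant\lambda_\varepsilon v$ for all $v\in[0,g]$. By (6), if $G(t)>g$ then $t^-$ is a $g$-start.

By scaling, a given interval of length $g$ contains a $g$-start with probability $\mathbb P(\sigma B\in A)$, where $\sigma:=\varepsilon g^{H-1}/\lambda_\varepsilon$ and

$$
A:=\{f\in C^0([0,2]):\exists s\in[0,1],\ \forall v\in[0,1],\ f(s,s+v)\geqslant v\}.
$$

This set is closed, and its large deviation rate is at least $\theta_H$. By Schilder's theorem, for any $\theta\in\,]0,\theta_H[$, small $\varepsilon$ and all $g>0$, that probability is at most

$$
\pi(g):=\mathfrak c\exp\big(-\theta\lambda^2(g/\delta)^{2-2H}\big).
$$

Therefore,

$$
\mathbb P(\Omega_\varepsilon,\ g<G(t)\leqslant2g)\leqslant2\pi(g)\quad\text{and}\quad\mathbb P(\Omega_\varepsilon,\ \|G\|_{\infty,I}>g)\leqslant(1+T/g)\pi(g).
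$$

Summing the first bound over $g=2^j\delta$, $j\geqslant0$, gives the pointwise estimate. The second bound with $g=R$ gives the first claim.

For $g=zg_\varepsilon$ with $z\geqslant z_0>1$, the second bound is at most

$$
\mathfrak c\,\varepsilon^{(z^{2-2H}\theta/\theta_H-1)/(1-H)}.
$$

Choose $\theta$ such that $z_0^{2-2H}\theta>\theta_H$. The integral of this quantity against $z^{q-1}dz$ on $[z_0,\infty[$ then tends to $0$. Since $z_0>1$ is arbitrary, the last claim follows. ∎

Compute $\widehat{\mathcal Z}$ with $\alpha=1$, and consider the set of walls compatible with the observed contacts:

$$
\mathcal F:=\{f\in C^m([0,T]):\|f\|_\infty\leqslant K,\ [f]_\beta\leqslant L,\ f=X_\varepsilon\text{ on }\widehat{\mathcal Z}\}.
$$

Our estimator is the central algorithm of optimal recovery [15] for this set:

$$
\widehat{\mathbf l}_\varepsilon(t):=\frac12\Big(\sup_{f\in\mathcal F}f(t)+\inf_{f\in\mathcal F}f(t)\Big),
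$$

with the value $0$ if $\mathcal F$ is empty. It does not use $b$, $\lambda$, $\varepsilon$ or $H$.

**Theorem 4.3.** *Let $H\in\,]0,1[$ and $p\geqslant1$. As $\varepsilon\to0$,*

$$
\inf_{\widetilde{\mathbf l}}\sup_\Sigma\mathbb E\big(\|\widetilde{\mathbf l}-\mathbf l\|_{\infty,I}^p\big)\sim\sup_\Sigma\mathbb E\big(\|\widehat{\mathbf l}_\varepsilon-\mathbf l\|_{\infty,I}^p\big)\sim(\kappa_\beta Lg_\varepsilon^\beta)^p,
$$

*where the infimum is over all estimators based on $(X_\varepsilon(t))_{t\in[0,T]}$. Moreover, for every $t\in I$,*

$$
\inf_{\widetilde{\mathbf l}}\sup_\Sigma\mathbb E\big(|\widetilde{\mathbf l}(t)-\mathbf l(t)|^p\big)\asymp\sup_\Sigma\mathbb E\big(|\widehat{\mathbf l}_\varepsilon(t)-\mathbf l(t)|^p\big)\asymp\varepsilon^{p\beta/(1-H)}.
$$

*Proof.* **Upper bounds.** By Theorem 3.3, $\mathbf l\in\mathcal F$ almost surely. If $f_1,f_2\in\mathcal F$, then $f:=(f_1-f_2)/2$ vanishes on $\mathcal Z$. Since $\mathcal Z$ has no isolated point, $f',\dots,f^{(m)}$ vanish there too.

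On $\Omega_\varepsilon$, the function $f\mathbf 1_{[t^-,t^+]}$ is therefore of class $C^m$, with seminorm at most $L$. Rescaling gives $|f(t)|\leqslant\kappa_\beta LG(t)^\beta$, and hence

$$
|\widehat{\mathbf l}_\varepsilon(t)-\mathbf l(t)|\leqslant\kappa_\beta LG(t)^\beta\ ;\ \forall t\in I.
$$

Outside $\Omega_\varepsilon$, the error is at most $2K$. Lemma 4.2 gives both upper bounds.

**A family of models.** Fix $\mu>\lambda$. Let $f$ be supported in $]t_0,t_1[$, with $[f]_\beta\leqslant L$ and a small enough $C^1$ norm. The model

$$
\mathcal M(f):\qquad b=-\mu,\quad\mathbf l=f,\quad\mathbf u=1,\quad x_0=0
$$

belongs to $\Sigma$. On $\Omega_\varepsilon$ and for small $\varepsilon$, its solution is given by Skorokhod's formula

$$
\Gamma_f(B)(t):=\varepsilon B(t)-\mu t+\max_{s\in[0,t]}\big(f(s)+\mu s-\varepsilon B(s)\big),\tag{7}
$$

because this function is at most $f+2\varepsilon\Lambda<1$.

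**Uniform lower bound.** We show that the path jumps over one of many possible bumps of the wall. Fix $\zeta\in\,]0,1[$ and put $g:=(1-\zeta)g_\varepsilon$. Choose $\lambda<\mu<\nu'<\nu$ such that

$$
\gamma:=(1-\zeta)^{2-2H}(\nu/\lambda)^2<1.
$$

Take $n\geqslant|I|/(4R)$ points $s_k$, spaced by $2R$, with $[s_k,s_k+g]\subset I$. For a process $Z$, define

$$
E_k(Z,\nu):=\{\forall v\in[\zeta g,g],\ \varepsilon Z(s_k,s_k+v)>\nu v\}.
$$

The open set $\{f:f(v)>v\text{ on }[\zeta,1]\}$ has rate at most $\theta_H$. By scaling and Schilder's theorem,

$$
\mathbb P(E_k(B,\nu))\geqslant\varepsilon^{\gamma/(1-H)+o(1)}.
$$

On $\Omega_\varepsilon$ and for small $\varepsilon$,

$$
E_k(B,\nu)\subset E_k(N_R,\nu-1/\Lambda)\subset E_k(B,\nu').
$$

The middle events are independent, and $n=\varepsilon^{-1/(1-H)+o(1)}$. So, with probability tending to $1$, some $E_k(B,\nu')$ occurs.

Put $\bar g:=(1-\zeta)g$ and, for $\omega\in\{-1,1\}^n$,

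$$
f_\omega:=L\bar g^\beta\sum_{k=1}^n\omega_k\,\varphi\left(\frac{\cdot-s_k-\zeta g}{\bar g}\right).
$$

Each bump has seminorm at most $L$, and its $m$-th derivative is bounded by $L\bar g^{\beta-m}$. Two bumps are at distance at least $R\gg\bar g$. Hence $[f_\omega]_\beta\leqslant L$ for small $\varepsilon$. Also $\|f_\omega\|_{C^1}\to0$, so $\mathcal M(f_\omega)\in\Sigma$.

On $E_k(B,\nu')$, for every $s\in[s_k+\zeta g,s_k+g]$,

$$
f_\omega(s)+\mu(s-s_k)-\varepsilon B(s_k,s)\leqslant\kappa_\beta Lg^\beta-(\nu'-\mu)\zeta g<0
$$

for small $\varepsilon$, since $\beta>1$. The $k$-th bump thus never contributes to the maximum in (7), and the whole path $\Gamma_{f_\omega}(B)$ is unchanged when $\omega_k$ is flipped.

Fix a noise path in $\Omega_\varepsilon\cap\bigcup_kE_k(B,\nu')$, and pair the vectors $\omega$ by flipping the first such $k$. In each pair the observations coincide, while the walls are at distance $2\kappa_\beta L\bar g^\beta$. By convexity, every estimator satisfies

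$$
2^{-n}\sum_\omega\mathbb E_{\mathcal M(f_\omega)}\big(\|\widetilde{\mathbf l}-f_\omega\|_{\infty,I}^p\big)\geqslant(1-o(1))(\kappa_\beta L\bar g^\beta)^p.
$$

Letting $\zeta\to0$ proves the first statement.

**Pointwise lower bound.** Use the same pairing with $n=1$, $g=\delta$, $\zeta=1/2$, $\mu=2\lambda$ and $\nu'=3\lambda$. Place the bump so that its absolute value is maximal at $t$. By scaling, $\mathbb P(E_1(B,3\lambda))$ does not depend on $\varepsilon$, and it is positive because $B$ has full support. ∎

For instance, $\theta_{1/2}=1/2$ and $\kappa_2=1/16$. With Brownian noise and $\beta=2$, the minimax uniform error is equivalent to $L\lambda^{-4}\varepsilon^4\log^2(1/\varepsilon)$.

## 5. Convergence from discrete observations

Now $X_\varepsilon$ is observed only on the grid $\Delta\mathbb Z\cap[0,T]$, where $\Delta=\varepsilon^\rho$ for a fixed $\rho>0$. Define

$$
h:=\Delta\vee(\varepsilon\Delta^H)^{1/(H+\beta(1-H))}\vee\delta\quad\text{and}\quad w:=(\varepsilon\Delta/h)^{1/(1-H)}.
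$$

Both are powers of $\varepsilon$, and

$$
(h/\Delta)(w/\delta)^{1-H}=1,\qquad w\leqslant\delta\wedge\Delta,\qquad\varepsilon w^H\leqslant h^\beta.\tag{8}
$$

The last inequality is an equality when $h$ equals the middle term of its definition.

The contacts are no longer observed, but many observations come close to the wall.

**Lemma 5.1.** *There is $c_1>0$, depending only on $H$, such that w.o.p. every point of $I$ is within distance $h':=\Lambda^{c_1}h$ of a grid point $t\in I$ with $X_\varepsilon(t)-\mathbf l(t)\leqslant h^\beta$.*

*Proof.* Let

$$
A_t:=\{\forall v\in[0,R],\ B(t-v,t)\leqslant w^H\}.
$$

The process $v\mapsto B(t-v,t)$ is a fractional Brownian motion. So Corollary 2.3 and (8) give $\Delta/h\lessapprox\mathbb P(A_t)\lessapprox\Delta/h$.

Take grid points $s<t$ in $I$, and put $D:=\delta\wedge((t-s)/2)$. By Lemma 2.1, w.o.p. the event $A_t$ implies

$$
\forall v\in[0,D],\quad N_D(t-v,t)\leqslant w^H+\Lambda D^{H-1}v.
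$$

This last event is independent of $A_s$. In turn, it implies w.o.p. the same inequality for $B$ with twice the slope. By Corollary 2.3,

$$
\mathbb P(A_s\cap A_t)\lessapprox(\Delta/h)(w/D)^{1-H}.
$$

Let $J\subset I$ be a closed interval of length $h$, and let $S$ count the grid points $t\in J$ for which $A_t$ occurs. Then $\mathbb E(S)\gtrapprox1$ and, by (8),

$$
\mathbb E(S^2)\lessapprox1+\sum_{1\leqslant j\leqslant h/\Delta}\left(\frac{w}{(j\Delta)\wedge\delta}\right)^{1-H}\leqslant2+\frac{\delta}{Hh}\leqslant\mathfrak c.
$$

By the Cauchy–Schwarz inequality, $\mathbb P(S\geqslant1)\geqslant2\Lambda^{-c}$ for some $c$ depending only on $H$.

On $\Omega_\varepsilon$, the event $A_t$ implies

$$
A_t':=\{\forall v\in[0,R],\ \varepsilon N_R(t-v,t)\leqslant\varepsilon w^H+v/\Lambda\}.
$$

So $A_t'$ occurs at some grid point of $J$ with probability at least $\Lambda^{-c}$. These events are independent for intervals $J$ at mutual distance at least $2R$.

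With $c_1:=c+3+2/(1-H)$, an interval of length $h'$ in $I$ contains at least $\Lambda^{c+2}$ such intervals. It therefore contains a grid point at which $A_t'$ occurs, except with probability at most $e^{-\Lambda^2}$. Apply this to a cover of $I$ by $O(1/h')$ intervals.

Finally, on $A_t'\cap\Omega_\varepsilon\cap\{\|G\|_{\infty,I}\leqslant R\}$, inequality (6) with $s=t^-$ gives

$$
(X_\varepsilon-\mathbf l)(t)\leqslant\varepsilon w^H+(2/\Lambda-\lambda_\varepsilon)(t-t^-)\leqslant h^\beta.\qquad∎
$$

Cut $I$ into blocks with lengths in $[\Lambda h',2\Lambda h']$. Following [8] and [9], on each block $J$ choose a polynomial $P$ of degree at most $m$ that maximizes $\int_JP$, subject to $P\leqslant X_\varepsilon$ at the grid points of $J$. Take $P=0$ if there is no maximizer. Let $\widehat{\mathbf l}_{\varepsilon,\Delta}$ be the resulting function, truncated to $[-K,K]$.

**Theorem 5.2.** *Let $p\geqslant1$. For every $H\in\,]0,1[$,*

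$$
\sup_\Sigma\mathbb E\big(\|\widehat{\mathbf l}_{\varepsilon,\Delta}-\mathbf l\|_{\infty,I}^p\big)\lessapprox h^{p\beta}.
$$

*If $H\geqslant1/3$, or if $h\in\{\Delta,\delta\}$, then*

$$
\inf_{\widetilde{\mathbf l}}\sup_\Sigma\mathbb E\big(\|\widetilde{\mathbf l}-\mathbf l\|_{\infty,I}^p\big)\gtrapprox h^{p\beta},
$$

*where the infimum is over all estimators based on the discrete observations.*

*Proof.* **Upper bound.** Work on the event of Lemma 5.1. On a block $J$, a Taylor polynomial $P_0$ of $\mathbf l$ has error at most $e:=L|J|^\beta$. So $P_0-e$ satisfies the constraints.

Let $P$ satisfy the constraints and have an integral at least that of $P_0-e$. Then $Q:=P-P_0+e$ has a nonnegative integral. Also $Q\leqslant h^\beta+2e$ at the grid points of $J$ given by Lemma 5.1, and these are $2h'$-dense in $J$. By the equivalence of norms on polynomials of degree at most $m$,

$$
\|Q\|_{\infty,J}\leqslant\frac{\mathfrak c}{|J|}\int_J|Q|\leqslant2\mathfrak c\max_JQ^+
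\quad\text{and}\quad
\max_JQ^+\leqslant h^\beta+2e+\frac{\mathfrak c}{\Lambda}\|Q\|_{\infty,J}.
$$

Thus $\|Q\|_{\infty,J}\lessapprox h^\beta$. A maximizer exists by compactness, and its error is $\lessapprox h^\beta$. Outside the event, the error is at most $2K$.

For the lower bound, use the models $\mathcal M(f)$ with $\mu=2\lambda$. When $h=\delta$, it follows from Theorem 4.3. Otherwise, by the two-point method, it suffices to find $f$ with $\|f\|_{\infty,I}\gtrapprox h^\beta$ such that the laws of the sample under $\mathcal M(0)$ and $\mathcal M(f)$ are at total variation distance $o(1)$.

**Lower bound when $h=\Delta$.** In this case $\Delta^\beta\geqslant\delta$, so $\Delta\gg R$. Take a cell $[k\Delta,(k+1)\Delta]\subset I$ and

$$
f:=L(\Delta/2)^\beta\varphi(2(\cdot-k\Delta)/\Delta).
$$

By Lemma 4.2, w.o.p. in both models the maximum in (7) at time $(k+1)\Delta$ is attained in the second half of the cell, where $f=0$. The two solutions then agree at every grid point.

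**Lower bound when $h>\Delta\vee\delta$ and $H\geqslant1/3$.** Here $h^\beta=\varepsilon w^H$. We lower the wall, and modify the noise so that the path follows the wall between the observation times without moving at those times.

Write $X^0:=\Gamma_0(B)$. For $a\in I$ and $r\leqslant1$ bounded below by a fixed power of $\varepsilon$, let

$$
V(a,r):=\{X^0(a)\leqslant\varepsilon\Lambda r^H+\mu r\}.
$$

These events have two properties.

- W.o.p., if $X^0$ vanishes somewhere in $[a,a+r]$, then $V(a,r)$ occurs. Indeed, $X^0(a,t)\geqslant\varepsilon B(a,t)-\mu(t-a)$, and w.o.p. $|B(a,t)|\leqslant\Lambda r^H$ on this interval.

- For some $c_0$ depending only on $H$,
$$
(h/\Delta)\,\mathbb P(V(a,r))\leqslant\Lambda^{c_0}(r/w)^{1-H}.\tag{9}
$$
By (8), this is trivial if $r\geqslant\delta$. If $r<\delta$, then $r\leqslant\varepsilon r^H$. Since $X^0(a)\geqslant\varepsilon B(a-v,a)-\mu v$, the event $V(a,r)$ implies
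$$
B(a-v,a)\leqslant(\Lambda+\mu)r^H+\mu\delta^{H-1}v\ ;\ \forall v\in[0,\delta].
$$
Corollary 2.3 with $D=\delta$ gives (9).

Let $J$ be an interval of length $h$ in the middle of $I$. Put $c_2:=(c_0+1)/(1-H)$ and $w_0:=\Lambda^{-c_2}w$. By the two properties with $r=4w_0$, with probability $1-O(1/\Lambda)$ every zero of $X^0$ in $J$ is at distance at least $2w_0$ from the grid.

The intervals $k\Delta\pm[r/2,3r/2]$, with $k\in\mathbb Z$ and $r\in\{\Delta/2,\Delta/4,\dots\}$, form a Whitney cover of the complement of the grid. List them without repetition as $J_i=[a_i,a_i+r_i]$. Take a subordinate smooth partition of unity $(\psi_i)$ with $|\psi_i^{(j)}|\leqslant\mathfrak c\,r_i^{-j}$ for $j\leqslant2$.

Keep only the indices for which $r_i\geqslant w_0$ and $J_i\cap J\neq\emptyset$. There are $O(\Lambda)$ lengths, and $O(h/\Delta)$ disjoint intervals of each length. Define

$$
\xi_i:=\mathbf 1_{V(a_i,r_i)}\quad\text{and}\quad\chi:=\sum_i\xi_i\psi_i.
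$$

Then $0\leqslant\chi\leqslant1$, and $\chi=0$ on the grid. With probability tending to $1$, we also have $\chi=1$ at every zero of $X^0$ in $J$.

Let $\phi\geqslant0$ be a fixed smooth bump, rescaled to have support $J$ and height $\Lambda^{-c_3}h^\beta$, where $c_3>0$ is chosen below. Then $\mathcal M(-\phi)\in\Sigma$ for small $\varepsilon$. Put $U:=-\phi\chi/\varepsilon$.

The path $X^0-\phi\chi$ lies above $-\phi$. With probability tending to $1$, it equals $-\phi$ whenever $X^0=0$. On that event it solves the reflection problem with wall $-\phi$ and noise $B+U$, with the same reflection term as $X^0$. Consequently,

$$
\mathbb P\big(\Gamma_{-\phi}(B+U)=\Gamma_0(B)\text{ on the grid}\big)\longrightarrow1.\tag{10}
$$

It remains to compare the laws of $B+U$ and $B$. Let $U_r$ be the part of $U$ that comes from the intervals of length $r$. Since $r\leqslant h$ and $h^\beta=\varepsilon w^H$, inequality (3) gives

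$$
\|U_r\|_{\mathcal H}^2\leqslant\mathfrak c\,\Lambda^{-2c_3}(w/r)^{2H}\sum_{i:\,r_i=r}\xi_i.
$$

By (9), and because $H\geqslant1/3$ and $r\geqslant w_0$,

$$
\mathbb E(\|U_r\|_{\mathcal H}^2)\leqslant\mathfrak c\,\Lambda^{c_0-2c_3}(r/w)^{1-3H}\leqslant\mathfrak c\,\Lambda^{c_0+2c_2-2c_3}.
$$

Summing the norms over the $O(\Lambda)$ lengths, we get $\mathbb E(\|U\|_{\mathcal H}^2)\to0$ for $c_3:=c_0+c_2+2$.

Each $\xi_i$ depends only on $B$ on $[0,a_i]$, and $\mathcal K^{-1}(\phi\psi_i)$ vanishes before $a_i$. So $u:=\mathcal K^{-1}U$ is adapted to the filtration of $W$. As a finite sum, it has an $L^2(\mathbb R)$ norm bounded by a deterministic number. By Girsanov's theorem, $B+U$ is a fractional Brownian motion under

$$
d\mathbb Q:=\exp\left(-\int u\,dW-\frac12\|u\|_{L^2}^2\right)d\mathbb P.
$$

The relative entropy of $\mathbb P$ with respect to $\mathbb Q$ is $\frac12\mathbb E(\|U\|_{\mathcal H}^2)$, which tends to $0$. By Pinsker's inequality, the laws of $B+U$ and $B$ under $\mathbb P$ are at total variation distance $o(1)$. With (7) and (10), the same holds for the samples under $\mathcal M(-\phi)$ and $\mathcal M(0)$. ∎

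Theorem 5.2 gives three regimes for $\Delta=\varepsilon^\rho$:

| Sampling | Rate, up to logarithms |
|---|---|
| $\rho\leqslant\frac1{\beta(1-H)}$ | $\Delta^\beta$ |
| $\frac1{\beta(1-H)}\leqslant\rho\leqslant\frac1{1-H}+\frac{\beta-1}H$ | $(\varepsilon\Delta^H)^{\beta/(H+\beta(1-H))}$ |
| $\rho\geqslant\frac1{1-H}+\frac{\beta-1}H$ | $\varepsilon^{\beta/(1-H)}$ |

The first rate is that of noiseless interpolation, and the third is that of continuous observation. For $H<1/3$, we have not determined whether the second rate is optimal.
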